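# Slow and Fast Posterior Sampling for the Thresholded Correlation Gaussian Process, and the Price of Mini-Batches

Claude

*Autonomous unpublished manuscript*

**Abstract:** The thresholded correlation Gaussian process (TCGP) locates the brain regions in which two imaging modalities are correlated. Its likelihood is discontinuous, and the cost of sampling its posterior has been unknown. We study the working model with $m$ voxels, $n$ subjects and $L$ basis functions. We assume a known noise variance, prior variances bounded above and below, and a fixed uniform prior that keeps the threshold away from zero. For data generated from the model we prove an exponential separation. Every sampler that updates the correlation map and the subject effects in turn, as the published Gibbs sampler does, needs $m^{-1}\exp\{\Omega(n/\log m)\}$ steps when started from the prior, provided the prior probability of an empty map is bounded away from zero and one. Yet if $n\ge CL\log(2m/\epsilon)$, a new algorithm attains expected total variation error $\epsilon$ in $m\,n^{O(1)}$ operations, for every kernel and without a warm start. We also analyze mini-batch proposals in every model whose likelihood factors have monotone likelihood ratios in each coordinate. For any proper prior and model-generated data, they at most square the warm-start mixing time of the random-scan Gibbs sampler, up to logarithms and polynomial factors in the batch fraction and the error levels. The exponent two cannot be lowered uniformly in the batch fraction.

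*Key words and phrases:* Gaussian process; Gibbs sampler; Mixing time; Monotone likelihood ratio; Neuroimaging; Thresholded prior.

## 1. Introduction

Studies that acquire two kinds of brain image from each subject often ask where the two are correlated. Li, Li and Kang (2024) address this with the TCGP. A latent Gaussian field is hard-thresholded and then multiplies smooth subject-specific fields, which yields a sparse correlation map with jumps. All inference rests on posterior simulation. They derive exact full conditionals for a Gibbs sampler, and accelerate it by proposing a coordinate from its full conditional given only a random batch of voxels. Their evidence for the efficiency of both algorithms is numerical.

The underlying question is whether this posterior can be computed at the resolution of a brain image, and whether these algorithms compute it. The likelihood is discontinuous and not log-concave, and the number of latent variables grows with the sample size.

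This article gives three answers, all with known noise variance in the TCGP. First, a sampler that conditions on the subject effects can be trapped for exponentially many steps (Theorem 1). Second, the posterior is nevertheless tractable. Once $n$ exceeds a constant multiple of $L\log m$, it can be sampled for model-generated data in time linear in $m$ and polynomial in $n$, however ill-conditioned the kernel (Theorem 2). Third, mini-batch proposals cost only a polynomial factor (Theorem 3). This last result holds for model-generated data in a class that includes logistic, probit, Poisson and thresholded Gaussian regression, with any design and any proper prior.

These results touch three lines of work.

For slow mixing, Carlin and Chib (1995) recognized that parameters unused by the current model obstruct moves between models unless they are drawn close to their posterior. Theorem 1 makes this quantitative. Ascolani and Zanella (2024) prove bounded mixing times for Gibbs samplers in regular hierarchical models from suitable starts, but a hard threshold is not regular. Bandeira et al. (2023) construct nonlinear regression models in which local algorithms fail from a cold start.

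For polynomial-time sampling, the closest results are those of Belloni and Chernozhukov (2009) and Nickl and Wang (2024). We take from them the strategy of reaching a region near the truth on which the posterior is log-concave, or nearly so. Their arguments use a Gaussian approximation or stability estimates for a particular forward map. We use a curvature inequality that holds for every covariance matrix. It gives a sample size requirement linear in $L$, up to a logarithm. It also lets us reach the region by following a path in the noise level, an idea borrowed from interior-point methods (Nesterov and Nemirovskii, 1994).

For mini-batches, Banterle et al. (2019) and Cornish et al. (2019) study exact algorithms based on factorizing the likelihood. Ascolani, Roberts and Zanella (2024), Qin, Ju and Wang (2025) and Kwon, Jones and Qin (2026) bound the convergence of component-wise chains in terms of their conditional kernels. Theorem 3 supplies a bound on the mini-batch conditional kernel without smoothness, log-concavity or asymptotics. Its proof adapts the maximal inequality of Newman and Wright (1982) and the weak Poincaré comparison of Andrieu et al. (2022).

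Section 2 describes the model, Section 3 states the theorems, and Section 4 presents the algorithm. The proofs follow the references.

## 2. Spatially Varying Correlation Model

### 2.1 Working model and prior

Let $\Psi$ be an $m\times L$ matrix with $L\le m$, and put $K=\Psi\Psi^T$. In applications its columns are scaled Karhunen–Loève eigenfunctions. The working model of Li, Li and Kang (2024), for the half sum and half difference of the two images of subject $i$, is
$$
Y_{\pm,i}(v)=G_\omega\{\pm\xi(v)\}E_{\pm,i}(v)+\varepsilon_{\pm,i}(v),\qquad \xi=\Psi c,\quad E_{\pm,i}=\Psi e_{\pm,i},\tag{2.1}
$$
where $G_\omega(x)=xI(x>\omega)$. We write $e$ for the collection of subject effects $e_{\pm,i}$.

**Assumption 1.** The vectors $c$ and $e_{\pm,i}$ are $N(0,I_L)$, the errors are $N(0,1)$, and $\omega\sim U(a,b)$ with $0<a<b<\infty$, all independently. Also $\beta^{-1}\le K_{vv}\le\beta$ for every voxel $v$.

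Any known noise variance common to the voxels and modalities reduces to this case by rescaling $\Psi$, $a$ and $b$. Nothing is assumed about the off-diagonal entries of $K$.

### 2.2 Collapsed representation

Call each of the $2m$ pairs $j=(\pm,v)$ a *channel*. Write $\xi_j=\pm\xi(v)$ and $K_{jj}=K_{vv}$, and let $Y_j,E_j\in\mathbb R^n$ collect the values over subjects. A channel is *active* if $\xi_j>\omega$. The correlation at $v$ is positive, negative or zero according as $(+,v)$, $(-,v)$ or neither is active. The map is *empty* if no channel is active.

Fix an active set $\mathcal A$, and let $X$ be the matrix with $(Xc)_j=\xi_j$ for $j\in\mathcal A$. Let $K_{\mathcal A}$ be the covariance matrix of one subject's effects on $\mathcal A$. With $D_g=\operatorname{diag}(g)$ and $t\ge1$, put
$$
\Sigma_t(\sigma)=tI+D_\sigma K_{\mathcal A}D_\sigma,\qquad B(g,h)=D_gK_{\mathcal A}D_h+D_hK_{\mathcal A}D_g .
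$$
Then $\Sigma_t(\sigma+h)=\Sigma_t(\sigma)+B(\sigma,h)+\tfrac12B(h,h)$.

After $e$ is integrated out, each subject's data on $\mathcal A$ are $N\{0,\Sigma_1(Xc)\}$, and the other channels are pure noise. Let $\hat\Sigma$ be the sample second moment matrix on $\mathcal A$. On the polyhedron of those $(c,\omega)$ with active set $\mathcal A$ and $a\le\omega\le b$, the posterior density is proportional to
$$
\exp\{-|c|^2/2-nF(Xc)\},\qquad F(\sigma)=\tfrac12\log\det\Sigma_1(\sigma)+\tfrac12\operatorname{tr}\{\Sigma_1(\sigma)^{-1}\hat\Sigma\}.\tag{2.2}
$$

## 3. Theory

### 3.1 Notations and definitions

Let $\pi_Y$ denote the posterior, and put $s_j=|Y_j|^2/n$. Data are *model-generated* if the parameter $\theta$ is drawn from the prior and $Y$ from the model. For any data-dependent set $\mathcal D(Y)$ we then have
$$
\mathbb E\,\pi_Y\{\mathcal D(Y)\}=\operatorname{pr}\{\theta\in\mathcal D(Y)\}.\tag{3.1}
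$$
In Theorems 1 and 2, the positive constants $C$ and $\kappa$ depend only on $a,b,\beta$.

**Definition 1.** A *conditional sampler* applies at each step a Markov kernel that preserves $\pi_Y$ and holds either $e$ or $(c,\omega)$ fixed. The kernel may depend on $Y$, on the step, and on randomness independent of the state.

Under Assumption 1 this includes the Gibbs and mini-batch samplers of Li, Li and Kang (2024), both of which start from a prior draw. It also includes exact block updates of $(c,\omega)$ given $e$.

**Definition 2.** Let $Y(1),\dots,Y(m)$ be independent given $\theta\in\mathbb R^q$, with positive densities. The model is *monotone* if the following holds for every $l$, $v$ and $\theta_{-l}$. There is a statistic of $Y(v)$, sufficient for $\theta_l$, that consists of finitely many independent real components, each with monotone likelihood ratio in $\theta_l$.

A one-parameter exponential family whose natural parameter is a monotone function of a linear predictor is monotone, whether or not that function is continuous. Model (2.1) is monotone in $(c,\omega,e)$. Indeed, the statistics $\langle E_j,Y_j\rangle$ are normal with means monotone in each $c_l$ and in $\omega$, and the data are normal with means linear in $e$.

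### 3.2 Exponential trap and fast sampling

Let $p_0$ be the prior probability that the map is empty.

**Theorem 1.** (Exponential Trap) *Suppose Assumption 1 holds. Start a conditional sampler from a prior draw independent of the data, and let $\nu_{N,Y}$ be its law after $N$ steps.*

*(i) For every data set, the map is empty at all of the steps $0,\dots,N$ with probability at least*
$$p_0-5mN\exp\{-\kappa n/(1+\max_js_j)\}.$$

*(ii) For model-generated data and $0<\delta<1$,*
$$
\mathbb E\|\nu_{N,Y}-\pi_Y\|_{TV}\ge p_0(1-p_0)-\delta\quad\text{whenever}\quad 1\le N\le\frac{\kappa\delta}{m}\exp\Big\{\frac{\kappa n}{\log(2m/\delta)}\Big\}.
$$

For a fixed Matérn kernel on a compact domain, $p_0(1-p_0)$ is bounded below uniformly in $m$ and $L$. Anderson's inequality bounds $p_0$ below by the probability that the untruncated field stays in $[-a,a]$, and $1-p_0\ge\operatorname{pr}\{|\xi(v)|>b\}$.

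The implementation of Li, Li and Kang also resets $(a,b)$ from the current field at each iteration, and it samples the noise variances. Theorem 1 concerns the sampler for a fixed prior and does not cover these steps.

The next theorem shows that the obstruction lies in the sampler and not in the posterior. We count operations on real numbers, including elementary functions and random draws.

**Theorem 2.** (Fast Sampling) *Suppose Assumption 1 holds, $0<\epsilon<1/2$, and $n\ge CL\log(2m/\epsilon)$. Algorithm 1 of Section 4 uses at most $m\,n^C$ operations. For model-generated data, the law $\hat\pi_Y$ of its output satisfies*
$$\mathbb E\|\hat\pi_Y-\pi_Y\|_{TV}\le\epsilon.$$

In this regime voxelwise screening already finds the active set. The difficulty is the joint law of the amplitudes, whose likelihood can be extremely anisotropic. We do not settle the cases of $n\ll L$, of a threshold that shrinks with $n$, or of unknown voxelwise noise variances.

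### 3.3 Mini-batch full conditionals

Consider a monotone model with any proper prior. Let $P$ be the random-scan Gibbs sampler.

The *mini-batch sampler* $Q$ picks a coordinate $l$ uniformly, and a batch $S$ that contains each voxel independently with probability $f\in(0,1)$. It proposes $\theta_l'$ from the full conditional $\pi_{l,S}$ given $\theta_{-l}$ and the data in $S$. It accepts with probability
$$
1\wedge\prod_{v\notin S}\frac{p\{Y(v)\mid\theta_l',\theta_{-l}\}}{p\{Y(v)\mid\theta_l,\theta_{-l}\}}.
$$
This is the update of Li, Li and Kang, with a random scan and independent inclusion in place of their systematic scan and fixed batch size. It saves time only when drawing from a conditional costs more than evaluating the likelihood.

Let $\pi_l$ be the exact full conditional, and put
$$
R_S=\operatorname{ess\,inf}\frac{d\pi_{l,S}}{d\pi_l},\qquad \gamma_l=\gamma_l(Y,\theta_{-l})=\mathbb E_SR_S .
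$$
Let $\tau_P(\epsilon)$ be the least $N\ge1$ such that $\operatorname{var}_{\pi_Y}(P^Ng)\le\epsilon$ for all $0\le g\le1$, and define $\tau_Q$ likewise. After $\tau_P(\epsilon)$ steps from a start with density at most $W$ relative to $\pi_Y$, the total variation error is at most $(W\epsilon)^{1/2}$.

**Theorem 3.** (Price of Mini-Batches) *There is a universal constant $C$ such that (i) and (ii) hold for every monotone model, every proper prior and model-generated data.*

*(i) For every $l$ and $0<u<1$, $\ \operatorname{pr}(\gamma_l<u)\le Cf^{-3}u\log(e/u)$.*

*(ii) For $0<\epsilon,\delta<1/2$, with probability at least $1-\delta$,*
$$
\tau_Q(3\epsilon)\le\frac{C\,\tau_P(\epsilon)^2}{f^3\epsilon\delta}\,\log^4\frac{\tau_P(\epsilon)}{f\epsilon\delta}.
$$

*(iii) For every $f$ and $q\ge3$, there is a logistic regression with $q$ coefficients and independent two-point priors in which $\tau_P(\epsilon)\le\lceil q\log(1/\epsilon)\rceil$ always, while with probability at least $1-q^{-1/2}$,*
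$$\tau_Q(1/10)\ge q^{2-f}/(72\log q).$$

The bounds in (i) and (ii) do not involve the number of voxels, the design or the prior. For fixed $f$, the best possible exponent in (ii) lies between $2-f$ and $2$.

## 4. Posterior Computation

### 4.1 A curvature inequality

For a symmetric matrix $A$ and a positive vector $\sigma$, define
$$
|A|_{t,\sigma}=\|\Sigma_t(\sigma)^{-1/2}A\,\Sigma_t(\sigma)^{-1/2}\|_F,\qquad \|h\|_{t,\sigma}=|B(\sigma,h)|_{t,\sigma}.
$$
Thus $\|h\|_{t,\sigma}^2/2$ is one subject's Fisher information in direction $h$ when the noise variance is $t$. Ratios of vectors are entrywise.

**Proposition 1.** *For every positive semidefinite $K_{\mathcal A}$, every $t>0$, every positive $\sigma$ and all $g,h$,*
$$
|B(g,h)|_{t,\sigma}\le\big(\|g\|_{t,\sigma}+\sqrt2\,\|g/\sigma\|_\infty\big)\,\|h\|_{t,\sigma}.
$$

The second derivative of the covariance is therefore controlled by the first, with no dependence on the dimension or the spectrum.

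### 4.2 Path-following sampler

Voxelwise estimates are accurate in the supremum norm, but they can be far from the truth in the Fisher norm. Raising the noise variance $t$ shrinks the Fisher norm, and halving $t$ at most doubles it. By Proposition 1, one Gauss–Newton step repairs the loss from each halving.

Fix a small constant $r\le1/100$, depending only on $a$ and $\beta$, and put $R=8(L/\epsilon)^{1/2}$.

**Algorithm 1.**

1. Let $\hat{\mathcal A}=\{j:s_j>1+a^2/(2\beta)\}$ and $\hat\sigma_j=\{(s_j-1)/K_{jj}\}^{1/2}$ for $j\in\hat{\mathcal A}$. Form $X$, $\hat\Sigma$ and $F$ with $\mathcal A=\hat{\mathcal A}$. Let $\mathcal C=\{c:|c|\le R,\ \|Xc/\hat\sigma-1\|_\infty\le r^2\}$, and pick any $\sigma\in X\mathcal C$.
2. Let $t_0$ be the least power of two with $t_0\ge1+2\sum_{j\in\hat{\mathcal A}}s_j$. For $t=t_0,t_0/2,\dots,1$, replace $\sigma$ by a point $\sigma'\in X\mathcal C$ that minimizes
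$$|\hat\Sigma-\Sigma_1(\sigma)-B(\sigma,\sigma'-\sigma)|^2_{t,\sigma}$$
to within $r^4$. Call the result $\sigma^*$.
3. Let $\mathcal K$ be the convex set of $(c,\omega)$ with active set $\hat{\mathcal A}$, $a\le\omega\le b$, $c\in\mathcal C$ and $\|Xc-\sigma^*\|_{1,\sigma^*}\le r$. Draw from (2.2) restricted to $\mathcal K$ by a log-concave sampler, to accuracy $\epsilon/2$.
4. Draw $e$ from its Gaussian conditional given $(c,\omega,Y)$.

If a step is infeasible or the operation budget is exhausted, the output is arbitrary. Norms of empty vectors are zero.

We use the following standard result. Let $U$ be convex on a convex set in $\mathbb R^q$, with oracles for separation, values and subgradients. Suppose the set lies in a known ball of radius $R_1$ and contains a ball of radius $R_0$, and that $U$ has oscillation at most $V$.

**Fact 1.** *With a number of oracle calls and operations polynomial in $q$ and $\log\{R_1(2+V)/(R_0\alpha)\}$, one can find a feasible point minimizing $U$ to within $\alpha<1$ (Grötschel, Lovász and Schrijver, 1988). If the inner ball is known, one can also sample within total variation $\alpha$ of the density proportional to $e^{-U}$ on the set (Lovász and Vempala, 2006, 2007).*

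## References

Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2022). Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC. *Ann. Statist.* 50.

Ascolani, F., Roberts, G. O. and Zanella, G. (2024). Scalability of Metropolis-within-Gibbs schemes for high-dimensional Bayesian models. arXiv:2403.09416.

Ascolani, F. and Zanella, G. (2024). Dimension-free mixing times of Gibbs samplers for Bayesian hierarchical models. *Ann. Statist.* 52.

Bandeira, A. S., Maillard, A., Nickl, R. and Wang, S. (2023). On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. *Phil. Trans. R. Soc. A* 381.

Banterle, M., Grazian, C., Lee, A. and Robert, C. P. (2019). Accelerating Metropolis–Hastings algorithms by delayed acceptance. *Found. Data Sci.* 1.

Belloni, A. and Chernozhukov, V. (2009). On the computational complexity of MCMC-based estimators in large samples. *Ann. Statist.* 37.

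Carlin, B. P. and Chib, S. (1995). Bayesian model choice via Markov chain Monte Carlo methods. *J. R. Statist. Soc. B* 57.

Cornish, R., Vanetti, P., Bouchard-Côté, A., Deligiannidis, G. and Doucet, A. (2019). Scalable Metropolis–Hastings for exact Bayesian inference with large datasets. *Proc. ICML*.

Grötschel, M., Lovász, L. and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56.

Kwon, Y., Jones, G. and Qin, Q. (2026). Solidarity of spectral gaps for component-wise Markov chains. arXiv:2604.23229.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.

Li, M., Li, L. and Kang, J. (2024). Bayesian inference of spatially varying correlations via the thresholded correlation Gaussian process. arXiv:2411.18012.

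Lovász, L. and Vempala, S. (2006). Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. *Proc. FOCS*.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30.

Nesterov, Y. and Nemirovskii, A. (1994). *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM.

Newman, C. M. and Wright, A. L. (1982). Associated random variables and martingale inequalities. *Z. Wahrsch. Verw. Gebiete* 59.

Nickl, R. and Wang, S. (2024). On polynomial-time computation of high-dimensional posterior measures by Langevin-type algorithms. *J. Eur. Math. Soc.* 26.

Qin, Q., Ju, N. and Wang, G. (2025). Spectral gap bounds for reversible hybrid Gibbs chains. *Ann. Statist.* 53.

Shtarkov, Y. M. (1987). Universal sequential coding of single messages. *Probl. Inf. Transm.* 23.

## Appendix A. Proofs

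The lemmas are in Appendix B. We write "poly" for any quantity bounded by $C(2m/\epsilon)^C$.

### A.1 Proof of Proposition 1

Replacing $K_{\mathcal A}$ by $K_{\mathcal A}/t$, we may take $t=1$, and we drop the subscripts. Put
$$
\Gamma=D_\sigma K_{\mathcal A}D_\sigma,\quad M=(I+\Gamma)^{-1},\quad H=\Gamma M,\quad J=\Gamma M\Gamma=\Gamma-H .
$$
These matrices commute, and comparing eigenvalues gives $0\preceq H^2\preceq J$. Let $U=D_{g/\sigma}$ and $V=D_{h/\sigma}$. Since $B(\sigma,h)=V\Gamma+\Gamma V$,
$$
\|h\|^2=2\operatorname{tr}(HVHV)+2\operatorname{tr}(MVJV)\ge2\|J^{1/2}VM^{1/2}\|_F^2\ge2\|HVM^{1/2}\|_F^2 .
$$
The same bounds hold for $g$ and $U$. Now $B(g,h)=U\Gamma V+V\Gamma U$ and $\Gamma=J+H$. Using $\|M\|_{op}\le1$,
$$
|B(g,h)|\le2\|M^{1/2}UJ^{1/2}\|_F\|J^{1/2}VM^{1/2}\|_F+2\|U\|_{op}\|HVM^{1/2}\|_F .
$$
The right side is at most $\|g\|\|h\|+\sqrt2\|g/\sigma\|_\infty\|h\|$. ∎

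### A.2 Proof of Theorem 1

(i) Fix $Y$. Relative to an empty map, the likelihood is
$$
\Lambda(c,\omega,e)=\prod_{j\text{ active}}\exp\{\xi_j\langle E_j,Y_j\rangle-\xi_j^2|E_j|^2/2\}.
$$
Let $\mu$ be the prior multiplied by $\Lambda$. It is proportional to $\pi_Y$, and it equals the prior on the set $\mathcal E$ of states with an empty map.

Let $\mathcal G$ be the set of $e$ for which $|E_j|^2\ge n/(2\beta)$ and $\langle E_j,Y_j\rangle\le an/(8\beta)$ for all $j$. Under the prior, $E_j\sim N(0,K_{jj}I_n)$. Chi-squared and Gaussian tail bounds give
$$
\mu(\mathcal E\cap\mathcal G^c)\le2m\big[e^{-n/16}+\exp\{-a^2n/(128\beta^3\max_js_j)\}\big].
$$
On $\mathcal G$ we have $\langle E_j,Y_j\rangle\le a|E_j|^2/4$. Since an active channel has $\xi_j>a$, each factor of $\Lambda$ is at most $\exp(-a^2|E_j|^2/4)$. Hence
$$\mu(\mathcal E^c\cap\mathcal G)\le e^{-a^2n/(8\beta)}.$$

Condition on the sequence of kernels. Let $\mu_N$ be the sub-probability law of the state at step $N$ on the event that the chain has remained in $\mathcal E$. Then $\mu_0$ is the restriction of $\mu$ to $\mathcal E$ and has mass $p_0$. Invariance gives $\mu_N\le\mu$ for all $N$.

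A step that fixes $(c,\omega)$ loses no mass. In a step that fixes $e$, the mass that leaves $\mathcal E$ either starts in $\mathcal E\cap\mathcal G^c$ or ends in $\mathcal E^c\cap\mathcal G$. By invariance, it is at most $\mu(\mathcal E\cap\mathcal G^c)+\mu(\mathcal E^c\cap\mathcal G)$. Summing over the steps proves (i).

(ii) We have $\max_v\xi(v)^2\le2\beta\log(16m/\delta)$ except with probability $\delta/8$. If $\kappa$ is small enough and the stated range of $N$ is not empty, the event of Lemma 1 with $r=1/100$ fails with probability at most $\delta/8$.

Let $\mathcal N$ be the set of data with $\hat{\mathcal A}\ne\emptyset$ and $1+\max_js_j\le C\log(2m/\delta)$. For a suitable $C$,
$$
\operatorname{pr}(\mathcal N)\ge1-p_0-\delta/4,\qquad \operatorname{pr}(\mathcal N,\ \text{true map empty})\le\delta/8 .
$$
On $\mathcal N$, part (i) gives $\nu_{N,Y}(\mathcal E)\ge p_0-\delta/4$ after decreasing $\kappa$. Integrate the inequality $\|\nu_{N,Y}-\pi_Y\|_{TV}\ge\nu_{N,Y}(\mathcal E)-\pi_Y(\mathcal E)$ over $\mathcal N$ and use (3.1). ∎

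### A.3 Proof of Theorem 2

Let $(c^0,\omega^0)$ be the truth, with active set $\mathcal A$. Put $\sigma^0=Xc^0$, $\|h\|_t=\|h\|_{t,\sigma^0}$ and $Z=\hat\Sigma-\Sigma_1(\sigma^0)$. Call $\sigma\in\operatorname{range}(X)$ *$t$-close* if
$$\|\sigma/\sigma^0-1\|_\infty\le2r^2\quad\text{and}\quad\|\sigma-\sigma^0\|_t\le3r .$$

*The good event.* Let $\Omega$ be the event on which:

- $|c^0|\le R/2$;
- $\omega^0$ is at distance at least $\epsilon(b-a)/(100m)$ from $a$, from $b$ and from every $|\xi(v)|$;
- the conclusions of Lemmas 1 and 3 hold.

The first condition fails with probability at most $\epsilon/16$, by Markov's inequality. The second fails with probability at most $\epsilon/25$, because $\omega^0$ is uniform. The third fails with probability at most $\epsilon/10$, by Lemma 3. So $\operatorname{pr}(\Omega^c)\le\epsilon/4$.

We now work on $\Omega$. There $\hat{\mathcal A}=\mathcal A$, $c^0\in\mathcal C$ and $t_0\le\text{poly}$. Every $\sigma\in X\mathcal C$ satisfies $\|\sigma/\sigma^0-1\|_\infty\le2r^2$.

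*The path.* We claim that $\Delta=\sigma-\sigma^0$ satisfies $\|\Delta\|_t\le r$ at the start of stage $t$. For the first stage, $\operatorname{tr}(D_{\sigma^0}K_{\mathcal A}D_{\sigma^0})\le t_0$ by Lemma 1, so
$$
\|\Delta\|_{t_0}\le\|B(\sigma^0,\Delta)\|_F/t_0\le2\|\Delta/\sigma^0\|_\infty\le4r^2 .
$$
Suppose the claim holds at stage $t$. Let $\sigma'$ be the new point and $g=\sigma'-\sigma^0$. The matrix in Step 2 equals
$$Z+\tfrac12B(\Delta,\Delta)-B(\sigma,g).$$
Comparing the objective at $\sigma'$ with its value at $\sigma^0$, and writing $M=\Sigma_t(\sigma)^{-1}$, we get
$$
\|g\|^2_{t,\sigma}\le2\operatorname{tr}\{MB(\sigma,g)MZ\}+\|g\|_{t,\sigma}\,|B(\Delta,\Delta)|_{t,\sigma}+r^4 .
$$
Lemmas 2 and 3 turn this into
$$\|g\|_t^2/1.21\le(2+4.84)r^2\|g\|_t+r^4,$$
so $\|g\|_t\le9r^2$. Since $\Sigma_{t/2}\succeq\Sigma_t/2$, we have $\|g\|_{t/2}\le18r^2\le r$, which proves the claim.

The last stage gives $\|\sigma^*-\sigma^0\|_1\le9r^2$, where the subscript refers to $t=1$. By Lemma 2, $\|\sigma^0-\sigma^*\|_{1,\sigma^*}\le10r^2\le r/2$, so the truth lies in $\mathcal K$. Every $(c,\omega)\in\mathcal K$ has $\|Xc-\sigma^0\|_1\le1.1r+9r^2$, so $Xc$ is $1$-close.

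*Convexity.* Let $\sigma$ be $1$-close and $h\in\operatorname{range}(X)$. Put $M=\Sigma_1(\sigma)^{-1}$, $A=B(\sigma,h)$ and $W=\hat\Sigma-\Sigma_1(\sigma)$. Differentiating (2.2) twice gives
$$
F''(\sigma)[h,h]=\tfrac12\|h\|^2_{1,\sigma}+\operatorname{tr}(MAMAMW)-\tfrac12\operatorname{tr}\{MB(h,h)MW\}.
$$
Write $W=Z+W'$ with $W'=\Sigma_1(\sigma^0)-\Sigma_1(\sigma)$. By Lemma 3, the terms in $Z$ are at most $r\|h\|_1^2$ in absolute value. By Lemma 2 and the Cauchy–Schwarz inequality, the terms in $W'$ are at most
$$
|W'|_{1,\sigma}\big\{\|h\|_{1,\sigma}^2+\tfrac12|B(h,h)|_{1,\sigma}\big\}\le4.4r(1.21+C_1/2)\|h\|_1^2 .
$$
The leading term is at least $\|h\|_1^2/2.42$. As $C_1$ depends only on $a$ and $\beta$, we can fix $r$ so that $F''\ge0$. Thus (2.2) is log-concave on $\mathcal K$.

*Cost.* Both $\mathcal C$ and $\mathcal K$ are defined, up to their boundaries, by $O(m)$ convex inequalities with Lipschitz constants at most poly. The truth satisfies each with slack at least $1/\text{poly}$. So each set contains a ball of radius $1/\text{poly}$, and minimizing the largest constraint by Fact 1 locates such a ball.

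All objectives have oscillation at most $n\cdot\text{poly}$. There are $O\{\log(2m/\epsilon)\}$ stages. Since $L$ and $\log(2m/\epsilon)$ are at most $n$, Fact 1 requires $n^{O(1)}$ oracle calls in total.

Every matrix involved is a multiple of the identity plus a matrix of rank $O(n+L)$ in factored form. By the Woodbury identity, each call costs $m\,n^{O(1)}$ operations. Step 4 has the same cost.

*Accuracy.* On $\Omega$ the total variation error is at most $\pi_Y(\mathcal K^c)+\epsilon/2$, and Step 4 does not increase it. Set $\mathcal K=\emptyset$ if the algorithm fails before defining it. By (3.1),
$$\mathbb E\,\pi_Y(\mathcal K^c)=\operatorname{pr}\{(c^0,\omega^0)\notin\mathcal K\}\le\epsilon/4 .$$
Adding $\operatorname{pr}(\Omega^c)\le\epsilon/4$ completes the proof. ∎

### A.4 Proof of Theorem 3

(i) Condition on $\theta_{-l}$. What remains is a correctly specified Bayesian model with a scalar parameter, which we call $\theta$, and a prior $\Pi$. Let $\ell_S(z)$ be the likelihood of the voxels in $S$ at the value $z$. For a set $I$ of values put $Z_S(I)=\int_I\ell_S\,d\Pi$. Omitting $S$ means all voxels, and omitting $I$ means all values. Then
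$$
R_S^{-1}=Z_S\cdot\operatorname{ess\,sup}\ell_{S^c}/Z .
$$

It suffices to treat finitely supported $\Pi$. Indeed, replace $\Pi$ by the empirical measure of independent draws from it. Almost surely, for almost every data set, the quantities $Z$, $Z_S$ and $\max\ell_{S^c}$ converge to their counterparts under $\Pi$. Fatou's lemma, applied to the integral of $Z\,I(\gamma_l<u)$ over the data, transfers the bound.

*Blocks.* Let $d_v(z,z')$ be minus the logarithm of the Hellinger affinity at voxel $v$. Put $D_S=\sum_{v\in S}d_v$, and let $D$ be the sum over all voxels. Lemma 4 applies to every set of voxels.

Set $x=\log(e/u)\ge1$ and $\lambda=8x/f$. Partition the support greedily from the left into intervals $I_1,I_2,\dots$ of $D$-diameter at most $\lambda$. Their first elements $z_1<z_2<\cdots$ satisfy $D(z_i,z_{i+1})>\lambda$. Put $J_i=I_{i-1}\cup I_i\cup I_{i+1}$. Let $G_i$ be the event, concerning $S$ alone, that
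$$D_S(z_{i-1},z_i)\ge x\quad\text{and}\quad D_S(z_{i+1},z_{i+2})\ge x,$$
omitting conditions whose indices do not exist.

Each condition has probability at least $f/2$. If some term $d_v$ is at least $x$, it suffices that $v\in S$. Otherwise $D_S$ has mean $\bar D>8x$ and variance at most $x\bar D$, and Chebyshev's inequality gives probability at least $41/49$. Both conditions are increasing in $S$, so Harris's inequality gives
$$g_i:=\operatorname{pr}(G_i)\ge g_0:=f^2/4 .$$

*Localization.* Fix $S$, and define
$$
\mathcal H_S=\{z:\ \ell_S(z')<\ell_S(z)\text{ for all }z'\text{ with }D_S(z,z')\ge x\}.
$$
Any two points of $\mathcal H_S$ satisfy $D_S<x$. Lemma 4(b) gives $\operatorname{pr}(\theta\notin\mathcal H_S)\le2e^{-x}$. By (3.1) for the batch and Markov's inequality, $Z_S(\mathcal H_S)\ge Z_S/2$ except with probability $4e^{-x}$. So the event
$$
\Omega_S=\{\theta\in\mathcal H_S\cap\mathcal H_{S^c},\ \ Z_S(\mathcal H_S)\ge Z_S/2\}
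$$
has probability at least $1-8e^{-x}$.

Let $U_i$ be the set of $z$ with $D_{S^c}(z,z')<x$ for some $z'\in I_i$. It consists of $I_i$ and two intervals of $D_{S^c}$-diameter less than $x$. Lemma 4(c) gives $\int\max_{U_i}\ell_{S^c}\le C\lambda$, where the integral is over the data in $S^c$.

Suppose $S\in G_i$, $\theta\in I_i$ and $\Omega_S$ holds. Then $\mathcal H_S\subset J_i$ by Lemma 4(a), and $\ell_{S^c}$ attains its maximum in $U_i$. Hence
$$
R_S^{-1}\le2Z_S(J_i)\max_{U_i}\ell_{S^c}\big/Z(I_i).
$$
The function $Z(I_i)$ is the density of the data on the event $\{\theta\in I_i\}$. Markov's inequality therefore gives, for $y>0$ and $S\in G_i$,
$$
\operatorname{pr}(\theta\in I_i,\ \Omega_S,\ R_S<1/y)\le\frac2y\int Z_S(J_i)\max_{U_i}\ell_{S^c}\le\frac{C\lambda\,\Pi(J_i)}{y}.\tag{A.1}
$$

*Averaging over the batch.* Take $y=g_0/(2u)$. If $\gamma_l<u$, then $\operatorname{pr}_S(R_S\ge1/y)<g_0/2$. For every $i$ it follows that $\operatorname{pr}_S(R_S<1/y\mid G_i)\ge1/2$. Consequently,
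$$
\operatorname{pr}(\gamma_l<u)\le2\sum_ig_i^{-1}\,\mathbb E_S\big[I(S\in G_i)\operatorname{pr}(\theta\in I_i,\ R_S<1/y)\big]\le\frac{C\lambda}{y}+\frac{16e^{-x}}{g_0}.
$$
The last step uses (A.1) and $\sum_i\Pi(J_i)\le3$. Substituting the values of $x$, $\lambda$, $y$ and $g_0$ proves (i).

(ii) Given $l$, $S$ and $\theta_{-l}$, put $w=d\pi_{l,S}/d\pi_l$. Accepted moves have density $\min\{w(z),w(z')\}\ge R_S$ relative to $\pi_l$. This minimum is a positive semidefinite kernel, and rejections add a nonnegative diagonal term. So $Q$ is reversible and positive semidefinite, and the same is true of $P$.

Write $\mathscr E_P,\mathscr E_Q$ for the Dirichlet forms, and $b(u)=q^{-1}\sum_l\pi_Y(\gamma_l<u)$. For $0\le g\le1$,
$$
\mathscr E_Q(g)\ge q^{-1}\sum_l\mathbb E_{\pi_Y}\{\gamma_l\operatorname{var}(g\mid\theta_{-l})\}\ge u\{\mathscr E_P(g)-b(u)/4\}.
$$
The spectral theorem gives $\operatorname{var}g\le\operatorname{var}(P^\tau g)+2\tau\mathscr E_P(g)$. So if $\tau\ge\tau_P(\epsilon)$ and $b(u)\le2\epsilon/\tau$, then
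$$
\operatorname{var}g\le2\epsilon+(2\tau/u)\,\mathscr E_Q(g).
$$
Positivity gives $\operatorname{var}(Qg)\le\operatorname{var}g-\mathscr E_Q(g)$. Therefore
$$\operatorname{var}(Qg)-2\epsilon\le\{1-u/(2\tau)\}(\operatorname{var}g-2\epsilon),$$
and iterating yields
$$
\tau_Q(3\epsilon)\le\lceil(2\tau/u)\log(1/\epsilon)\rceil.\tag{A.2}
$$

For $k\ge0$, put $\delta_k=\delta/\{2(k+1)^2\}$, $y_k=f^3\epsilon\delta_k2^{-k}$ and $u_k=\kappa y_k/\log(1/y_k)$, with $\kappa$ a small universal constant. By (3.1) and part (i), $\mathbb E\,b(u_k)\le2\epsilon\delta_k2^{-k}$. With probability at least $1-\delta$, we thus have $b(u_k)\le2\epsilon2^{-k}$ for all $k$. Apply (A.2) with $u=u_k$ and $\tau=2^k$, the least power of two that is at least $\tau_P(\epsilon)$.

(iii) Let $w=(\log q)/q$, and let the $\theta_l$ be independent Bernoulli($w$). Each coordinate has its own group of $N_0$ binary observations. Their success probability is $2^{-1/N_0}$ if $\theta_l=1$ and $(w/2)^{1/N_0}$ if $\theta_l=0$. This is a logistic regression. Its posterior is a product, so $P$ has spectral gap $1/q$.

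Each group consists only of ones with probability at least $w/2$. So with probability at least $1-q^{-1/2}$ some group $l$ does. Then $\pi_Y(\theta_l=1)=1/(2-w)$, and $g=\theta_l$ has variance at least $2/9$.

When coordinate $l$ is chosen, the value $1$ is proposed with probability at most
$$
2w\,(1-f+fw^{-1/N_0})^{N_0}.
$$
This tends to $2w^{1-f}$ as $N_0\to\infty$. Choose $N_0$ so that it is at most $4w^{1-f}$. Then $\mathscr E_Q(g)\le4w^{1-f}/q$, and
$$\operatorname{var}(Q^Ng)\ge2/9-8Nw^{1-f}/q .$$
For this to be at most $1/10$ we need $N\ge q/(72w^{1-f})\ge q^{2-f}/(72\log q)$. ∎

## Appendix B. Additional Lemmas

Lemmas 1–3 assume Assumption 1, are conditional on $(c^0,\omega^0)$, and use the notation of Section A.3.

**Lemma 1.** *With probability at least $1-4me^{-\kappa_rn}$, where $\kappa_r>0$ depends only on $r,a,\beta$, the following hold: $\mathbb Es_j/2\le s_j\le2\,\mathbb Es_j$ for all $j$; $\hat{\mathcal A}=\mathcal A$; and $\|\sigma^0/\hat\sigma-1\|_\infty\le r^2/2$.*

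*Proof.* Each $ns_j/\mathbb Es_j$ is $\chi^2_n$. So for $\eta\le1/2$, all $2m$ ratios $s_j/\mathbb Es_j$ are within $\eta$ of one, except with probability $4me^{-n\eta^2/8}$.

An inactive channel has $\mathbb Es_j=1$. An active channel has $\mathbb Es_j-1=(\sigma^0_j)^2K_{jj}\ge a^2/\beta$, so $s_j-1$ estimates this quantity with relative error at most $\eta(1+\beta/a^2)$. Take $\eta$ small enough. ∎

**Lemma 2.** *Let $\sigma$ be $t$-close and $\Delta=\sigma-\sigma^0$. Then, for all $h$,*
$$
|B(\Delta,h)|_{t,\sigma^0}\le4r\|h\|_t,\qquad|\Sigma_t(\sigma)-\Sigma_t(\sigma^0)|_{t,\sigma^0}\le4r,\qquad\|h/\sigma^0\|_\infty\le(1+\beta t/a^2)\|h\|_t .
$$
*The norms $|\cdot|_{t,\sigma}$ and $|\cdot|_{t,\sigma^0}$ agree within a factor $1.1$, and so do $\|\cdot\|_{t,\sigma}$ and $\|\cdot\|_t$. For $t=1$, $|B(h,h)|_{1,\sigma}\le C_1\|h\|_1^2$, with $C_1$ depending only on $a$ and $\beta$.*

*Proof.* The first bound follows from Proposition 1, since $3r+2\sqrt2r^2\le4r$. The second follows because the difference equals $B(\sigma^0,\Delta)+\frac12B(\Delta,\Delta)$, which has norm at most $3r+6r^2$.

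Hence $(1-4r)\Sigma_t(\sigma^0)\preceq\Sigma_t(\sigma)\preceq(1+4r)\Sigma_t(\sigma^0)$. Together with $B(\sigma,h)=B(\sigma^0,h)+B(\Delta,h)$, this gives both comparisons, because $(1+4r)/(1-4r)\le1.1$.

Every symmetric $A$ satisfies $|A_{jj}|\le|A|_{t,\sigma^0}\,\Sigma_t(\sigma^0)_{jj}$. Taking $A=B(\sigma^0,h)$, whose diagonal entries are $2\sigma_j^0h_jK_{jj}$, gives the third bound. The final assertion follows from that bound and Proposition 1. ∎

**Lemma 3.** *Suppose $|c^0|\le R$ and $n\ge CL\log(2m/\epsilon)$. With probability at least $1-\epsilon/10$, the event of Lemma 1 holds, and so does the following. For every power of two $t\le t_0$, every $t$-close $\sigma$ and every $h\in\operatorname{range}(X)$, with $M=\Sigma_t(\sigma)^{-1}$ and $A=B(\sigma,h)$,*
$$
|\operatorname{tr}(MAMZ)|\le r^2\|h\|_t ,
$$
*and, if $t=1$,*
$$
|\operatorname{tr}(MAMAMZ)|+|\operatorname{tr}\{MB(h,h)MZ\}|\le r\|h\|_1^2 .
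$$

*Proof.* For a fixed symmetric $T$, put $\bar T=\Sigma_1(\sigma^0)^{1/2}T\,\Sigma_1(\sigma^0)^{1/2}$. Apply Lemma 1 of Laurent and Massart (2000) to the positive and negative eigenvalues of $\bar T$ separately. For $x\le n$ this gives
$$
\operatorname{pr}\{|\operatorname{tr}(TZ)|>8\|\bar T\|_F(x/n)^{1/2}\}\le4e^{-x}.
$$
By Lemma 2, $\Sigma_1(\sigma^0)\preceq1.1\,\Sigma_t(\sigma)$. So $\|\bar T\|_F\le C\|h\|_t$ for $T=MAM$. When $t=1$, we also have $\|\bar T\|_F\le C\|h\|_1^2$ for $T=MAMAM$ and for $T=MB(h,h)M$. Thus at any fixed $(t,\sigma,h)$, the claimed bounds hold with their right sides halved, except with probability $12e^{-\kappa n}$.

On the event of Lemma 1, both $t_0$ and $\|Z\|_F\le\operatorname{tr}\hat\Sigma+\operatorname{tr}\Sigma_1(\sigma^0)$ are bounded by a deterministic poly. By homogeneity take $\|h\|_\infty=1$. Then $\|h\|_t\ge1/\text{poly}$, by Lemma 2.

Since $\Sigma_t\succeq I$ and the entries of $\sigma$ are at most poly, both sides of each inequality have Lipschitz constant at most poly in $(\sigma,h)$. It therefore suffices to have the halved bounds on a net of admissible pairs with mesh $1/\text{poly}$. These pairs lie in a space of dimension at most $2L$, so there is such a net with at most $\text{poly}^{2L}$ points. A union bound over the net and over $t$ finishes the proof. ∎

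**Lemma 4.** *Let $\ell_1,\dots,\ell_N$ be positive densities of a vector of independent real components, each with monotone likelihood ratio in the index. Let $P_i$ be the law with density $\ell_i$. Put $A(i,k)=\int(\ell_i\ell_k)^{1/2}$ and $D=-\log A$. Then:*

*(a) $D(i,k)\ge D(i,j)+D(j,k)$ for $i\le j\le k$;*

*(b) $P_i\{\ell_k\ge\ell_i\text{ for some }k\text{ with }D(i,k)\ge x\}\le2e^{-x}$ for $x>0$;*

*(c) $\int\max_{i\le j\le k}\ell_j\le4e^2\{1+D(i,k)\}$.*

The integral in (c) is the minimax regret sum of Shtarkov (1987).

*Proof.* We use the inequality of Harris (1960): under a product measure, coordinatewise increasing functions are positively correlated.

For (a), write $A(i,k)=\mathbb E_j\{(\ell_i/\ell_j)^{1/2}(\ell_k/\ell_j)^{1/2}\}$. The first factor is decreasing and the second is increasing, so $A(i,k)\le A(i,j)A(j,k)$.

For $j\ge i$, put $X_j=(\ell_j/\ell_i)^{1/2}/A(i,j)$, an increasing function of the data. The measure $X_j\,dP_i$ is a product probability measure. Under it, $X_{j+1}/X_j$ is increasing and has mean one. Hence $\mathbb E_i\{(X_{j+1}-X_j)I_G\}\ge0$ for every increasing event $G$.

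Let $T$ be the first index with $X_T\ge\lambda$, so that $\{T\le j\}$ is increasing. Summing the last inequality over $i\le j<k$ with $G=\{T\le j\}$ gives
$$
\lambda\,P_i\big(\max_{i\le j\le k}X_j\ge\lambda\big)\le\mathbb E_i\{X_T;\,T\le k\}\le\mathbb E_i\big\{X_k;\ \max_{i\le j\le k}X_j\ge\lambda\big\}\le1.\tag{B.1}
$$
If $k>i$, $\ell_k\ge\ell_i$ and $D(i,k)\ge x$, then $X_k\ge e^x$. By (B.1), this happens for some $k$ with probability at most $e^{-x}$. Reversing the orders of the index and the data handles $k<i$, which proves (b).

As in Doob's inequality, (B.1) implies $\mathbb E_i\max_{i\le j\le k}X_j^2\le4\,\mathbb E_iX_k^2=4e^{2D(i,k)}$. Since $\ell_j/\ell_i\le X_j^2$, the integral in (c) is at most $4e^2$ when $D(i,k)\le1$. In general, split $\{i,\dots,k\}$ greedily into intervals of $D$-diameter at most one. By (a), there are at most $1+D(i,k)$ of them. Summing over these intervals proves (c). ∎
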